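# LINEAR-SIZE APPROXIMATE FORMULATIONS OF LOG-CONCAVE FLOATING BODIES AND PROBABILISTICALLY CONSTRAINED LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistically constrained linear program (PCLP) with symmetric log-concave data is convex, but explicit convex formulations are known only for special distributions. We show that, to any fixed accuracy, every such PCLP is an ordinary linear program of linear size. Given risk levels $0<\varepsilon'<\varepsilon\le 1/3$, a constraint with $n$ random parameters can be replaced by $C(\varepsilon,\varepsilon')n$ linear inequalities, with auxiliary variables, that accept all decisions of risk at most $\varepsilon'$ and only decisions of risk at most $\varepsilon$. The underlying geometric result needs no symmetry: for $\varepsilon\le1/3$, the convex floating body of a centered log-concave density on $\mathbf R^n$ is within a factor $1+\delta$ of a projection of a polytope with $C(\delta)n/\varepsilon^2$ facets. Both results follow from a theorem on the convex hull of an arbitrary constraint on the joint distribution of a fixed number of bounded linear forms. For fixed risk and accuracy, the formulation can be computed from moments in randomized polynomial time. The constants are not explicit.

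**Key words.** probabilistic constraints, floating body, log-concavity, extended formulation, risk-adjusted controller

**AMS subject classifications.** 90C15, 90C05, 52A27, 52A23

**1. Introduction.** One reason for accepting a small risk of constraint violation is the expectation that the design problem will become simpler than its worst-case version. Lagoa, Li, and Sznaier [13] gave this expectation a geometric form. For symmetric log-concave data, a linear constraint holds with probability at least $1-\varepsilon$ exactly when it holds for every perturbation in a convex set $K_\varepsilon$, the floating body. For elliptical distributions this set is an ellipsoid, and one obtains a second-order cone program. They asked how other distributions can be handled numerically. They also suggested, with controller complexity in mind, that the advantage of risk-adjusted over robust design grows with the dimension of the uncertainty.

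Convexity alone settles neither matter, because a convex body in $\mathbf R^n$ may need exponentially many inequalities even for a rough description. We show that floating bodies at a fixed risk level never do. Our measure of complexity is the size of the optimization problem, not the order of the controller.

**1.1. The probabilistically constrained linear program.** The PCLP asks for the minimum of $c^Tx$ over

$$\mathcal X_\varepsilon\doteq\{x\in\mathbf R^\ell:\ \mathrm{Prob}\{x^Ta^i\le b_i\}\ge1-\varepsilon,\ i=1,\dots,p\},$$

where the pairs $(a^i,b_i)$ are random. We use a common risk level only to simplify notation.

DEFINITION 1.1. *The size of a polytope $P$ is the least $s$ such that $P$ is an affine image of a bounded set defined by $s$ linear inequalities and any number of linear equations.*

This quantity is also called extension complexity. After the equations are eliminated, at most $s$ variables remain.

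**1.2. Size of the feasible set.** How large must a linear program be to reproduce a PCLP to a prescribed accuracy? We prove that, for $\varepsilon\le1/3$, the floating body of every centered log-concave density on $\mathbf R^n$ has a $(1+\delta)$-approximation of size $C(\delta)n/\varepsilon^2$. The order in $n$ is optimal, and some power of $1/\varepsilon$ is necessary. For symmetric data this gives a safe linear formulation of the PCLP with arbitrarily little conservatism.

In contrast, some symmetric uncertainty sets require size $e^{cn}$ for the robust constraint. Thus accepting a fixed risk reduces the worst-case size from exponential to linear.

**1.3. Why are samples not enough?** Replacing probability by an empirical frequency gives an accurate model, but a nonconvex one, usually written with a binary variable for each sample [17]. Convex substitutes such as conditional value-at-risk do lead to small linear programs. However, they replace the quantile by a different functional, and their conservatism does not vanish as the sample grows [21]. Such a substitute suffices when $\delta$ exceeds a constant multiple of $1/\log(1/\varepsilon)$, and we use one in that range. The difficulty is to reach every accuracy at a given risk level.

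**1.4. Previous results.** The convexity theorem in [13] rests on work of Meyer and Reisner [20]. For elliptical distributions, linear size follows from the polyhedral approximation of the ball by Ben-Tal and Nemirovski [3]. Zonoids have approximations of nearly linear size [6]. Anderson and Rademacher [1] gave efficient sampling algorithms for floating bodies of symmetric log-concave distributions, but an efficient algorithm does not by itself supply a small formulation. To our knowledge, no formulation of polynomial size and arbitrary fixed accuracy has been published for this class. The exponential lower bound for general bodies is due to Litvak, Rudelson, and Tomczak-Jaegermann [15].

Our proof uses the recent solution of the Kannan–Lovász–Simonovits conjecture [4]. Several other ideas have predecessors. Normal approximation of most marginals is Klartag's theorem [11], and conditions on individual directions were obtained under symmetry assumptions in [12, 19]. Splitting a decision into a short head and a nearly Gaussian tail is familiar for independent coefficients [7]. Lemma 3.3 combines the greedy argument of Frieze and Kannan [8] with regularized alternating least squares. Colorings were used to obtain small formulations on sparse graphs in [9]. The step that connects these ideas here is that the cumulants of any log-concave vector have an approximate dependency graph of bounded degree. This reduces the choice of a head to an assignment problem.

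**1.5. The sequel.** Section 2 collects background and two facts about cumulants. Section 3 contains the main theorems. Section 4 derives the linear program, explains how to compute it, and discusses lower bounds and joint constraints. Section 5 treats pole assignment, and section 6 concludes.

**2. Preliminaries: Log-concavity, size, and cumulants.** We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry.

**2.1. Log-concave distributions.** A distribution is *log-concave* if it has a log-concave density on some affine subspace; point masses are included. It is *isotropic* if it has mean zero and identity covariance. Let $W(\mu,\nu)$ be the minimum of $E|Z-Z'|$ over all couplings of $\mu$ and $\nu$. Let $\mathcal L_k$ be the class of centered log-concave distributions on $\mathbf R^k$ with $E|Z|^2\le4$.

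We use the following standard facts [5, 16]. Log-concavity is preserved by affine maps and weak limits. The members of $\mathcal L_k$ have uniformly exponentially decaying tails. Hence $\mathcal L_k$ is compact for $W$, every moment is continuous on it, and its members are determined by their moments. For a nonzero centered log-concave scalar $Z$, the function $\mathrm{Prob}\{Z>t\}$ is log-concave, and $\mathrm{Prob}\{Z>0\}\ge1/e$.

We also use the theorem of Bizeul, Klartag, and Lehec [4, Theorem 1.1], which builds on a criterion of Song and Zhang. There is a universal constant $\psi$ such that

$$\mathrm{Var}\,f(\xi)\le\psi\,E|\nabla f(\xi)|^2 \tag{2.1}$$

for every isotropic log-concave $\xi$ and every locally Lipschitz, square integrable $f$.

**2.2. Floating body.** For a distribution $\mu$ on the line, let $q_\varepsilon(\mu)=\inf\{t:\mu((t,\infty))\le\varepsilon\}$. A log-concave distribution function has no flat part at a level in $(0,1)$. Therefore $q_\varepsilon(\mu)$ is jointly continuous on $(0,1)\times\mathcal L_1$.

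Let $Q_\varepsilon(x)$ be this quantile for $x^T\xi$. The *convex floating body* is

$$K_\varepsilon\doteq\{z:\ x^Tz\le Q_\varepsilon(x)\text{ for all }x\}.$$

Since $1/3<1/e$, the function $q_{1/3}$ has a positive minimum $c_0$ on the members of $\mathcal L_1$ of variance one. With Chebyshev's inequality this gives, for isotropic log-concave $\xi$ and $0<\varepsilon\le1/3$,

$$c_0|x|\le Q_\varepsilon(x)\le\varepsilon^{-1/2}|x|. \tag{2.2}$$

Thus $K_\varepsilon$ is the polar of $B_\varepsilon\doteq\{x:Q_\varepsilon(x)\le1\}$. If $\xi$ is symmetric, then $B_\varepsilon$ is convex [20], [13, Theorem 3.1], and $K_\varepsilon$ is the floating body used in [13].

**2.3. Rules for size.** Affine maps do not increase size. The size of an intersection or a Minkowski sum is at most the sum of the sizes. The convex hull of polytopes of sizes $s_i$ has size at most $\sum(s_i+1)$ [2]. A polytope with the origin in its interior has the same size as its polar, since size is the nonnegative rank of the slack matrix [23].

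For $0<\gamma\le1$, there is a polytope of size $O(n\log(2/\gamma))$ between the unit ball of $\mathbf R^n$ and its $(1+\gamma)$-multiple [3]. Consequently there is a polytope $\mathcal O\subset\mathbf R^{n\times k}$ of size at most $C(k,\gamma)n$ with

$$\{Z:\|Z\|_{op}\le1\}\subseteq\mathcal O\subseteq\{Z:\|Z\|_{op}\le1+\gamma\}. \tag{2.3}$$

To obtain it, choose finitely many unit vectors $t\in\mathbf R^k$ whose convex hull contains the ball of radius $(1+\gamma/3)^{-1}$. Then require each $Zt$ to lie in a $(1+\gamma/3)$-approximation of the unit ball.

**2.4. Cumulants.** Given an integer $D$, let $\Phi(\mu)$ be the array of all joint cumulants of $\mu\in\mathcal L_k$ of orders $2,\dots,D$. Its order-two part is the covariance matrix.

LEMMA 2.1. *For every $k$ and $\delta>0$ there are $D\ge3$ and $0<\theta\le1/k$ such that $\mu,\nu\in\mathcal L_k$ and $\|\Phi(\mu)-\Phi(\nu)\|_\infty\le\theta$ imply $W(\mu,\nu)\le\delta/2$.*

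*Proof.* Otherwise, for each large $D$ there are $\mu_D,\nu_D$ at distance greater than $\delta/2$ whose cumulants up to order $D$ differ by at most $1/D$. Subsequential limits are distinct members of $\mathcal L_k$ with the same moments, which is impossible. $\square$

Let $\xi$ be isotropic and log-concave in $\mathbf R^n$. Put $\Lambda(z)=\log Ee^{z^T\xi}$ and $\kappa_r=\nabla^r\Lambda(0)$. The tensors $\kappa_r$ are symmetric, with $\kappa_1=0$ and $\kappa_2=I$. Define

$$\Gamma(y,x)\doteq\big(\kappa_r(y,x,\cdot,\dots,\cdot)\big)_{r=3}^D\ \in\ \mathcal E\doteq\bigoplus_{r=3}^D(\mathbf R^n)^{\otimes(r-2)},$$

and let $T(y,x,b)=\langle\Gamma(y,x),b\rangle$ for $b\in\mathcal E$.

LEMMA 2.2. *There is $\sigma\ge1$, depending only on $D$, such that*

$$\|T(y,\cdot,\cdot)\|\le\sigma|y|,\qquad\|T(\cdot,x,\cdot)\|\le\sigma|x|,\qquad\|T(\cdot,\cdot,b)\|\le\sigma|b|. \tag{2.4}$$

*Proof.* We use tilted averages, as in [4]. For a symmetric tensor $A$ of order $d$, let

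$$P_A(w)=\big\langle A,\nabla_z^d\,e^{z^Tw-\Lambda(z)}\big|_{z=0}\big\rangle.$$

For $d\ge1$ we have $EP_A(\xi)=0$ and $\partial_iP_A=d\,P_{A(e_i,\cdot)}$. Induction using (2.1) gives $EP_A(\xi)^2\le(d!)^2\psi^d\|A\|^2$.

For a polynomial $f$, put $M_f(z)=E[f(\xi)e^{z^T\xi-\Lambda(z)}]$. Then $\langle A,\nabla^dM_f(0)\rangle=\mathrm{Cov}(f(\xi),P_A(\xi))$, so

$$\|\nabla^dM_f(0)\|\le d!\,\psi^{d/2}\,(\mathrm{Var}\,f(\xi))^{1/2},\qquad d\ge1. \tag{2.5}$$

Take $f(w)=y^Tw$, for which $M_f=y^T\nabla\Lambda$. If $A_d$ denotes $\kappa_{d+1}$ written as an $n\times n^d$ matrix, then (2.5) says that $\|A_d\|_{op}\le d!\,\psi^{d/2}$. This proves the first two bounds.

Next take $f(w)=w^TBw$ with $B$ symmetric. By (2.1), $\mathrm{Var}\,f(\xi)\le4\psi\|B\|^2$. Also,

$$M_f=\langle B,\nabla^2\Lambda\rangle+(\nabla\Lambda)^TB\,\nabla\Lambda.$$

The $d$th derivative of the first term at zero is $\kappa_{d+2}(B,\cdot)$. That of the second is a sum of $2^d$ tensors, each a rearrangement of some $A_a^TBA_{d-a}$. Each has Frobenius norm at most $\|A_a\|_{op}\|B\|\|A_{d-a}\|_{op}$, where $A_0=0$. Hence $\|\kappa_{d+2}(B,\cdot)\|\le C_d\|B\|$. By symmetry of $\kappa_{d+2}$ this holds for all matrices $B$, and duality gives the third bound. $\square$

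For $X\in\mathbf R^{n\times k}$ with columns $x_i$, let $\mu_X$ be the distribution of $X^T\xi$. Write $\Phi(X)$ for its array of cumulants $\kappa_r(x_{i_1},\dots,x_{i_r})$, $2\le r\le D$. The order-two part is $X^TX$. We have

$$W(\mu_X,\mu_{X'})\le\|X-X'\|,\qquad\|\Phi(X)-\Phi(X')\|_\infty\le D2^D\sigma\|X-X'\|. \tag{2.6}$$

The first bound follows from isotropy. The second holds for $\|X\|,\|X'\|\le2$ and follows from (2.4) by changing one argument at a time.

**3. Linear size of the floating body.** We now state the main results.

THEOREM 3.1. *For every $0<\delta<1$ there is a constant $C(\delta)$ with the following property. Let $\xi$ have a centered log-concave density on $\mathbf R^n$, and let $0<\varepsilon\le1/3$. Then there are polytopes $P$ and $P'$ of size at most $C(\delta)n/\varepsilon^2$ such that*

$$B_\varepsilon\subseteq P\subseteq(1+\delta)\,\mathrm{conv}\,B_\varepsilon,\qquad K_\varepsilon\subseteq P'\subseteq(1+\delta)K_\varepsilon.$$

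The essential case follows from a statement in which the quantile constraint is replaced by any condition on the distribution.

THEOREM 3.2. *For every $k\ge1$ and $0<\delta<1$ there is a constant $C(k,\delta)$ with the following property. Let $\xi$ be isotropic and log-concave in $\mathbf R^n$, let $\mathcal A\subseteq\mathcal L_k$ be arbitrary, and put*

$$F=\{X\in\mathbf R^{n\times k}:\ \|X\|\le1,\ \mu_X\in\mathcal A\},$$

$$F^\delta=\{X\in\mathbf R^{n\times k}:\ \|X\|\le2,\ W(\mu_X,\nu)\le\delta\text{ for some }\nu\in\mathcal A\}.$$

*Then there is a polytope $P$, possibly empty, of size at most $C(k,\delta)n$ such that*

$$F\subseteq P\subseteq\mathrm{conv}\,F^\delta.$$

Until the end of section 3.4, fix $k$ and $\delta$, and take $D,\theta,\sigma$ from Lemmas 2.1 and 2.2. Let $\gamma>0$ be sufficiently small in terms of $k,\delta,D,\theta$. The constants in $O(\gamma)$ depend only on $k$ and $D$, and not on the quantities defined from $\gamma$ below. A number is called *bounded* if it has an upper bound depending only on $k$ and $\delta$.

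**3.1. A short list of test directions.** The first lemma finds linearly many directions that detect all appreciable higher cumulants.

LEMMA 3.3. *There are $C_1=C_1(\sigma,\gamma)\ge1$ and vectors $u_1,\dots,u_N\in\mathbf R^n$, with $N\le C_1n$, such that for all $x,y$,*

$$\sum_j\langle u_j,x\rangle^2\le|x|^2, \tag{3.1}$$

$$|\Gamma(y,x)|\le\Big(\gamma|y|+C_1\max_j|\langle u_j,y\rangle|\Big)|x|. \tag{3.2}$$

*Proof.* Put $s=(\gamma/8)^{1/3}$ and $\lambda=s^4$. For a finite list of triples in $\mathbf R^n\times\mathbf R^n\times\mathcal E$, define

$$\widehat T=\sum_ju_j\otimes a_j\otimes b_j,\qquad R=T-\widehat T,\qquad\Psi=\|R\|^2+\lambda\sum_j(|u_j|^2+|a_j|^2+|b_j|^2).$$

Start from the empty list, for which $\Psi\le\sigma^2n$. As long as there are unit vectors with $R(u,a,b)\ge\gamma/2$, perform the following round.

First append $(su,sa,sb)$. The change in $\Psi$ is at most $-\gamma s^3+4s^6=-\gamma^2/16$. Then minimize $\Psi$ over all the $u_j$ with the other vectors fixed, next over all the $a_j$, and finally over all the $b_j$. These are strictly convex quadratic problems, and solving them cannot increase $\Psi$. There are therefore at most $16\sigma^2n/\gamma^2$ rounds.

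Immediately after the first minimization, $\lambda u_j=R(\cdot,a_j,b_j)$ for every $j$. Since $R+\widehat T=T$, it follows that

$$\lambda\sum_j\langle u_j,y\rangle^2=\big\langle R(y,\cdot,\cdot),\widehat T(y,\cdot,\cdot)\big\rangle\le\tfrac14\|T(y,\cdot,\cdot)\|^2\le\tfrac14\sigma^2|y|^2.$$

Thus the matrix with columns $u_j$ has operator norm at most $\omega\doteq\sigma/(2\sqrt\lambda)$. The other two minimizations leave this matrix unchanged. By the same computation they give the bound $\omega$ for the matrices with columns $a_j$ and $b_j$. All three bounds therefore hold at the end of each round.

On termination, $|R(y,x,b)|\le\gamma|y||x||b|$. The Cauchy–Schwarz inequality gives

$$|\widehat T(y,x,b)|\le\omega^2|x||b|\max_j|\langle u_j,y\rangle|.$$

Replace $u_j$ by $u_j/\omega$ and take $C_1=\max\{1,\omega^3,16\sigma^2/\gamma^2\}$. $\square$

By (3.1), $|u_j|\le1$ and $\sum|u_j|^2\le n$.

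**3.2. Heads and tails.** Call the numbers $\eta=2^{-i}\gamma/C_1$, $1\le i\le\lceil1/\gamma\rceil$, the *scales*. Let $1/L$ be the smallest scale, and put

$$m=\lceil L^2\rceil,\qquad\beta=\gamma L^{-D},\qquad\rho=\gamma/\sqrt{km}.$$

For $\eta>0$, define the polyhedron

$$\mathcal C_\eta=\{Y\in\mathbf R^{n\times k}:\ |\langle u_j,y_i\rangle|\le\eta\text{ for all }i,j\}.$$

LEMMA 3.4. *If $\|X\|\le1$, there are a scale $\eta$ and a decomposition $X=H_0+Y$ such that $\|H_0\|,\|Y\|\le1$, $Y\in\mathcal C_\eta$, and*

$$H_0=\sum_ju_jc_j^T,\qquad\sum_{j,i}|c_{ji}|\le\gamma/\eta,$$

*with at most $m$ nonzero vectors $c_j\in\mathbf R^k$.*

*Proof.* For a given scale $\eta$, let $Y$ be the point of $\mathcal C_\eta$ nearest to $X$. Put $H_0=X-Y$, and write $d(\eta)$ for the squared distance from $X$ to $\mathcal C_\eta$. Since $0\in\mathcal C_\eta$, both $H_0$ and $Y$ have norm at most one.

The optimality conditions give $H_0=\sum u_jc_j^T$, where $c_{ji}\ne0$ only if $\langle u_j,y_i\rangle=\eta\,\mathrm{sign}\,c_{ji}$. By (3.1), this occurs for at most $\eta^{-2}\le m$ pairs. With $w=\sum|c_{ji}|$, we have $\langle H_0,Y\rangle=\eta w$. Every $Y'\in\mathcal C_{\eta/2}$ satisfies $\langle H_0,Y'\rangle\le\eta w/2$, so

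$$\|X-Y'\|^2\ge\|H_0\|^2+2\langle H_0,Y-Y'\rangle\ge d(\eta)+\eta w.$$

Hence $\eta w\le d(\eta/2)-d(\eta)$. Over all scales, these differences sum to at most one. One of them is at most $\gamma$. $\square$

**3.3. A dependency graph of bounded degree.** Join distinct indices $j,l$ if $|\langle u_j,u_l\rangle|>\beta$ or $|\Gamma(u_j,u_l)|>\beta$. By (3.1) and (2.4),

$$\sum_l\big(\langle u_j,u_l\rangle^2+|\Gamma(u_j,u_l)|^2\big)\le1+\sigma^2.$$

All degrees are therefore at most $\Delta=\lceil(1+\sigma^2)/\beta^2\rceil$. Greedily color the vertices with at most $(\Delta+1)^m$ colors so that distinct vertices at graph distance at most $m$ have different colors.

A *palette* $J$ is a set of at most $m$ colors. The *$J$-blocks* are the connected components of the subgraph induced by the vertices with colors in $J$. Vertices in different $J$-blocks are not adjacent. Moreover, each block has at most $m$ vertices: a larger block would contain a connected set of $m+1$ vertices, two of which would share a color.

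A *$J$-atom* $\alpha$ consists of a $J$-block $B$ and vectors $c_j\in\rho\mathbf Z^k$, $j\in B$, whose *weight* $w=\sum|c_{ji}|$ is at most $L$. Its matrix is

$$H(\alpha)=\sum_{j\in B}u_jc_j^T.$$

Its *type* is the pair $(w,v)$, where $v$ is $\Phi(H(\alpha))$ with each entry rounded to a nearest multiple of $\gamma/m$. Each block carries a bounded number of atoms. The number of possible types is also bounded, because $w\in\rho\mathbf Z$ and $\|\Phi(H(\alpha))\|_\infty\le\sigma L^D$.

For a $k\times k$ matrix $\Sigma$, let $G(\Sigma)$ be the array with order-two part $\Sigma$ and all other entries zero. The next lemma says that, as far as $\Phi$ can detect, distinct blocks are independent and the tail is an independent Gaussian term.

LEMMA 3.5. *Let $\alpha_1,\dots,\alpha_q$, $q\le m$, be $J$-atoms in distinct blocks, with types $(w_a,v_a)$. Suppose that $\sum w_a\le\gamma/\eta$ for a scale $\eta$, and put $H=\sum H(\alpha_a)$. Then*

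$$\Big\|\Phi(H)-\sum_av_a\Big\|_\infty\le2\gamma. \tag{3.3}$$

*If also $Y\in\mathcal C_{2\eta}$ and the columns of $H$ and $Y$ have length at most $2$, then*

$$\Big\|\Phi(H+Y)-\sum_av_a-G(Y^TY)\Big\|_\infty=O(\gamma). \tag{3.4}$$

*Proof.* Expand $\kappa_r(h_{i_1},\dots,h_{i_r})$ using $h_i=\sum_jc_{ji}u_j$. The terms whose indices all lie in one block add up to the corresponding entry of $\sum_a\Phi(H(\alpha_a))$. Every other term contains two distinct nonadjacent indices. By symmetry of $\kappa_r$, it satisfies $|\kappa_r(u_{j_1},\dots,u_{j_r})|\le\beta$. Such terms contribute at most $\beta L^r\le\gamma$ in total. Rounding contributes at most $q\gamma/m\le\gamma$. This proves (3.3).

For order two in (3.4), note that $|\langle y_i,h_l\rangle|\le2\eta\sum w_a\le2\gamma$. For order $r\ge3$, (3.2) gives

$$|\Gamma(y_i,x)|\le(2\gamma+2C_1\eta)|x|\le4\gamma|x|.$$

Replace the arguments $h_i$ by $h_i+y_i$ one at a time. All arguments have length at most $4$, so the cumulant changes by at most $r4^r\gamma$. Combining these estimates with (3.3) proves (3.4). $\square$

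**3.4. Proof of Theorem 3.2.** We may discard from $\mathcal A$ all distributions with $E|Z|^2>1$, since this leaves $F$ unchanged and does not enlarge $F^\delta$. We may also assume that $\mathcal A$ is nonempty.

Choose a finite set $S\subseteq\Phi(\mathcal A)$ that is a $\theta/4$-net of $\Phi(\mathcal A)$ for $\|\cdot\|_\infty$. Call $X$ *good* if $\Phi(X)$ is within $\theta$ of $S$. A good matrix satisfies $\|X\|^2\le1+k\theta\le2$. By Lemma 2.1, its distribution is within $\delta/2$ of a member of $\mathcal A$. By (2.6), every matrix within $2\gamma$ of a good matrix belongs to $F^\delta$.

It is enough to find a polytope $P_0$, of size at most a bounded multiple of $n$, such that

(a) every point of $F$ is within $\gamma$ of $P_0$;

(b) every point of $P_0$ is a convex combination of good matrices.

Indeed, we then obtain $P$ by adding to $P_0$ a polytope of size $O(kn)$ lying between the Frobenius balls of radii $\gamma$ and $2\gamma$.

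Suppose first that $n<192k^2L^4$. The unit ball of $\mathbf R^{n\times k}$ then contains a $\gamma$-net of bounded cardinality. Let $P_0$ be the convex hull of its good points. Property (b) is immediate, and (a) follows from (2.6). From now on, assume that $n\ge192k^2L^4$.

*Step 1: Construction.* A *signature* $s$ consists of the following data:

- a scale $\eta$ and a palette $J$;
- a list of $q\le m$ types $(w_a,v_a)$ such that $\sum w_a\le\gamma/\eta$ and the order-two part of $\sum v_a$ has trace at most $2$;
- a symmetric matrix $\Sigma$ with entries in $\gamma\mathbf Z$ and $0\preceq\Sigma\preceq2I$.

The number of signatures is bounded. We *accept* $s$ if $v(s)\doteq\sum v_a+G(\Sigma)$ is within $\theta/2$ of $S$.

A *head* for $s$ is a matrix $\sum_{a=1}^qH(\alpha_a)$, where the $J$-atoms $\alpha_a$ have the listed types and lie in distinct blocks. By (3.3), every head satisfies $\|H\|^2\le2+2k\gamma\le4$. Let $\mathcal H_s$ be the convex hull of the heads.

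To describe $\mathcal H_s$, introduce a variable $z_{a\alpha}$ for each position $a$ and each $J$-atom $\alpha$ of type $(w_a,v_a)$. Impose

$$z_{a\alpha}\ge0,\qquad\sum_\alpha z_{a\alpha}=1\ \text{ for each }a,\qquad\sum_a\sum_{\alpha\text{ in }B}z_{a\alpha}\le1\ \text{ for each block }B. \tag{3.5}$$

Regard each variable as an edge between a position and a block. The constraint matrix is the incidence matrix of a bipartite multigraph, so it is totally unimodular. The vertices of (3.5) are therefore exactly the choices of atoms of the listed types in distinct blocks. Thus $\mathcal H_s$ is the image of (3.5) under $z\mapsto\sum z_{a\alpha}H(\alpha)$. There are at most $N$ blocks, so its size is at most a bounded multiple of $n$.

With $\mathcal O$ from (2.3), put

$$\mathcal Y_s=\mathcal C_\eta\cap\mathcal O\Sigma^{1/2},\qquad P_0=\mathrm{conv}\bigcup_{s\text{ accepted}}(\mathcal H_s+\mathcal Y_s).$$

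The set $\mathcal C_\eta$ contributes $2kN$ inequalities. By section 2.3, $P_0$ has the required size.

*Step 2: Proof of* (a). Let $X\in F$, and write $X=H_0+Y$ as in Lemma 3.4. Round the coefficients of $H_0$ toward zero to multiples of $\rho$, and call the resulting matrix $H$. By (3.1),

$$\|H-H_0\|\le\rho\sqrt{km}=\gamma.$$

Let $J$ consist of the colors of the indices with nonzero coefficients. Grouping these indices by $J$-blocks writes $H$ as a sum of at most $m$ atoms in distinct blocks, of total weight at most $\gamma/\eta$. By (3.3), the order-two part of $\sum v_a$ has trace at most $(1+\gamma)^2+2k\gamma\le2$.

Round the entries of $Y^TY$ symmetrically to nearest multiples of $\gamma$, and add $k\gamma I$. The resulting matrix satisfies

$$Y^TY\preceq\Sigma\preceq2I,\qquad\|\Sigma-Y^TY\|_\infty=O(\gamma).$$

These data form a signature $s$ with $H\in\mathcal H_s$. Since $Y^TY\preceq\Sigma$, we can write $Y=Z\Sigma^{1/2}$ with $\|Z\|_{op}\le1$. Thus $Y\in\mathcal Y_s$.

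By (3.4) and (2.6), $\|v(s)-\Phi(X)\|_\infty=O(\gamma)$. Since $\Phi(X)$ is within $\theta/4$ of $S$, the signature is accepted. Hence $H+Y\in P_0$, which proves (a).

*Step 3: Proof of* (b). It suffices to consider $H+Y$, where $H$ is a head for an accepted signature $s$ and $Y\in\mathcal Y_s$. Here $Y^TY$ may be much smaller than $\Sigma$, so we restore the missing covariance. By (2.3),

$$M=\big((1+\gamma)^2\Sigma-Y^TY\big)^{1/2}$$

is well defined, and $\|M\|_{op}\le2$.

Let $e$ be uniformly distributed on the unit sphere of a subspace of dimension at least $n-2k\ge n/2$. Then

$$E\sum_j\langle u_j,e\rangle^4\le\frac{12}{n^2}\sum_j|u_j|^4\le\frac{12}{n}\le\Big(\frac{\eta}{2\sqrt k}\Big)^4.$$

Every such subspace therefore contains a unit vector $e$ with $|\langle u_j,e\rangle|\le\eta/(2\sqrt k)$ for all $j$. Choosing columns successively gives $V\in\mathbf R^{n\times k}$ with

$$V^TV=I,\qquad V^TY=0,\qquad|V^Tu_j|\le\eta/2\ \text{ for all }j.$$

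Put $Y_\pm=Y\pm VM$. Then $Y_\pm\in\mathcal C_{2\eta}$ and $Y_\pm^TY_\pm=(1+\gamma)^2\Sigma$. In particular, the columns of $Y_\pm$ have length at most $2$. Lemma 3.5 gives

$$\|\Phi(H+Y_\pm)-v(s)\|_\infty=O(\gamma)\le\theta/2.$$

Both matrices $H+Y_\pm$ are good, and $H+Y$ is their midpoint. $\square$

**3.5. Proof of Theorem 3.1.** After a linear change of variables, we may assume that $\xi$ is isotropic. It suffices to construct $P$, because $P'=(1+\delta)P^\circ$ then has the required properties. Put $\varepsilon_0=e^{-1-4/\delta}$.

Suppose that $\varepsilon_0\le\varepsilon\le1/3$. By uniform continuity on $[\varepsilon_0,1/3]\times\mathcal L_1$, there is $0<\delta'<1$, depending only on $\delta$, such that

$$W(\mu,\nu)\le\delta'\quad\Longrightarrow\quad|q_\varepsilon(\mu)-q_\varepsilon(\nu)|\le c_0\delta.$$

Apply Theorem 3.2 with $k=1$, accuracy $\delta'$, and $\mathcal A=\{\nu\in\mathcal L_1:q_\varepsilon(\nu)\le c_0\}$. By (2.2), $F=c_0B_\varepsilon$. Also $F^{\delta'}\subseteq c_0(1+\delta)B_\varepsilon$. Dividing the resulting polytope by $c_0$ gives $P$.

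Suppose now that $\varepsilon<\varepsilon_0$. Put $g(x)=E(x^T\xi-1)_+$. For nonzero $x\in B_\varepsilon$, the tail function of $x^T\xi$ is at least $1/e$ at zero and at most $\varepsilon$ at one. Its log-concavity gives

$$g(x)\le\int_1^\infty\varepsilon(e\varepsilon)^{t-1}\,dt\le\varepsilon\delta/4.$$

On the other hand, $Q_\varepsilon(x)=1+\delta$ implies $g(x)\ge\varepsilon\delta$. In both cases $|x|\le2/c_0$.

Let $g_M$ be the empirical version of $g$ based on $M$ independent samples. Symmetrization and the contraction principle [14, Theorem 4.12] give

$$E\sup_{|x|\le2/c_0}|g_M(x)-g(x)|\le\frac8{c_0}\sqrt{\frac nM}.$$

For $M=\lceil(32/(c_0\varepsilon\delta))^2n\rceil$, some sample makes this supremum at most $\varepsilon\delta/4$. The convex set $P=\{x:g_M(x)\le\varepsilon\delta/2\}$ then contains $B_\varepsilon$ and misses $\{Q_\varepsilon=1+\delta\}$. Since it contains the origin, it lies in $(1+\delta)B_\varepsilon$. It has size at most $2M+1$. $\square$

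**4. Implementing the PCLP as a linear program.** We now turn Theorem 3.1 into a formulation and examine its cost.

**4.1. A linear formulation.** Symmetry enters at this point, where it removes the convex hull from Theorem 3.1.

COROLLARY 4.1. *Let $0<\varepsilon'<\varepsilon\le1/3$. Suppose that each $(a^i,b_i)$ is log-concave and symmetric about its mean, with support of dimension $n_i\ge1$. Then there is a system of linear equations and at most $C(\varepsilon,\varepsilon')\sum_in_i$ linear inequalities, in $x$ and auxiliary variables, whose projection $\widehat{\mathcal X}$ satisfies*

$$\mathcal X_{\varepsilon'}\subseteq\widehat{\mathcal X}\subseteq\mathcal X_\varepsilon.$$

*Proof.* It suffices to treat one constraint. Write $b-x^Ta=t(x)-y(x)^T\xi$, where $t$ and $y$ are affine and $\xi$ is symmetric and isotropic. The constraint at level $\varepsilon$ is $Q_\varepsilon(y(x))\le t(x)$.

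Put $\delta=2(\varepsilon-\varepsilon')$. For $y\ne0$, let $f$ be the density of $y^T\xi$ and let $q=Q_\varepsilon(y)$. Since $f$ is nonincreasing on the positive axis, $qf(q)\le1/2-\varepsilon$. Consequently

$$\mathrm{Prob}\{y^T\xi>(1+\delta)q\}\ge\varepsilon-\delta qf(q)>\varepsilon',$$

and so $Q_{\varepsilon'}\ge(1+\delta)Q_\varepsilon$.

Write the polytope of Theorem 3.1 as $P=\{Mz+z_0:Az\le h\}$, with $\{z:Az\le h\}$ bounded. Impose

$$(1+\delta)y(x)=Mz+t(x)z_0,\qquad Az\le t(x)h,\qquad t(x)\ge0. \tag{4.1}$$

This system is solvable exactly when $t(x)\ge0$ and $(1+\delta)y(x)\in t(x)P$. Since $B_\varepsilon$ is convex, solvability implies $Q_\varepsilon(y(x))\le t(x)$. Conversely, $Q_{\varepsilon'}(y(x))\le t(x)$ implies $(1+\delta)Q_\varepsilon(y(x))\le t(x)$, and then (4.1) is solvable. $\square$

**4.2. Computing the formulation.** We count operations on real numbers, including square roots and draws of standard Gaussian variables.

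PROPOSITION 4.2. *Fix $k,\delta$, and $\mathcal A$. Given the moments of $\xi$ up to order $D$, a randomized algorithm finds a formulation as in Theorem 3.2, with probability at least $9/10$, in time polynomial in $n$.*

*Proof.* The finite set $S$ does not depend on $n$ or $\xi$ and is stored in the algorithm. The cumulants, the least squares steps, the graph, its coloring, and the constraints in section 3.4 are all computable in polynomial time. It remains to implement the search for a triple in Lemma 3.3. That proof only requires us to find one with $R(u,a,b)\ge\gamma/2$ whenever

$$\tau\doteq\max_{|u|=|a|=|b|=1}R(u,a,b)\ge\gamma.$$

We use Gaussian contraction, as in [18], and may assume that $n\ge2$. After each round, the three operator norm bounds imply that $\widehat T$ satisfies (2.4) with constant $\omega^3$. Thus $R$ satisfies it with constant $\sigma'=\sigma+\omega^3$.

Write $R(g)=R(g,\cdot,\cdot)$. For $d_1\times d_2$ matrices $R_i$ and independent standard Gaussians $g_i$, Theorem 4.1.1 of [22] states that

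$$E\Big\|\sum g_iR_i\Big\|_{op}\le\sqrt{2v\log(d_1+d_2)},\qquad v=\max\Big\{\Big\|\sum R_iR_i^T\Big\|_{op},\Big\|\sum R_i^TR_i\Big\|_{op}\Big\}.$$

For $R_i=R(e_i)$ we have $v\le\sigma'^2$.

Let $u$ be the first vector of a maximizing triple, and decompose a standard Gaussian vector as $g=g_0u+g'$ with $g'\perp u$. By Jensen's and Markov's inequalities, with probability at least $1/2$,

$$\|R(g')\|_{op}\le h\doteq2\sigma'\sqrt{2\log(n+\dim\mathcal E)}.$$

Independently, $g_0\ge7h/\gamma$ with probability at least $n^{-C}$, where $C$ is bounded.

Use the power method to find unit vectors $a,b$ with $R(g,a,b)\ge\frac34\|R(g)\|_{op}$. On the two events above,

$$g_0R(u,a,b)\ge\tfrac34(g_0\tau-h)-h\ge\tfrac12g_0\gamma.$$

Normalizing $R(\cdot,a,b)$ then gives the required triple. Success can be checked directly. We stop the procedure if polynomially many trials all fail. There are at most $C_1n+1$ searches, so the number of trials can be chosen to make the total error probability at most $1/10$. $\square$

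For fixed $\varepsilon$, the first argument in section 3.5 applies even when $\varepsilon<\varepsilon_0$, with $\delta'$ depending also on $\varepsilon$. Hence, for fixed $\varepsilon$ and $\varepsilon'$, each constraint in Corollary 4.1 can be formulated from moments in randomized polynomial time.

**4.3. Lower bounds and the robust counterpart.** A full-dimensional polytope in $\mathbf R^n$ has size at least $n+1$. The dependence on $n$ in Theorem 3.1 is therefore optimal.

The main theorem of [15] implies that, for a universal $c>0$ and all large $n$, there is a symmetric convex body $K\subset\mathbf R^n$ such that every polytope between $K$ and $4K$ has size at least $e^{cn}$. By polarity, the same holds for the robust feasible set $\{x:x^Tz\le1\text{ for all }z\in K\}$. If $z$ is instead uniform on $K$ and a fixed risk $\varepsilon\le1/3$ is accepted, size $O(n)$ suffices at any fixed accuracy.

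This example also limits the dependence on risk. For $z\in K/2$, the set $z+K/2$ lies in $K$, is symmetric about $z$, and has probability $2^{-n}$. Thus $K/2\subseteq K_\varepsilon\subseteq K$ for $\varepsilon=2^{-n-1}$. Every polytope between $K_\varepsilon$ and $2K_\varepsilon$ then has size at least $e^{cn}=(2\varepsilon)^{-c/\log2}$. The factor $\varepsilon^{-2}$ in Theorem 3.1 cannot be replaced by $\varepsilon^{-o(1)}$.

**4.4. Joint constraints.** Joint constraints can have nonconvex feasible sets [13, section 1.3]. For a fixed number of rows and a fixed right-hand side, their convex hulls still have small approximate formulations.

COROLLARY 4.3. *Let $\xi$ have a centered log-concave density on $\mathbf R^n$, and put*

$$\mathcal J_\varepsilon=\{X\in\mathbf R^{n\times k}:\mathrm{Prob}\{x_i^T\xi\le1\text{ for all }i\}\ge1-\varepsilon\}.$$

*For $0<\varepsilon\le1/3$ and $0<\delta<1/2$, there is a polytope $P$ of size at most $C(k,\delta)n$ with*

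$$\mathcal J_\varepsilon\subseteq P\subseteq(1+\delta)\,\mathrm{conv}\,\mathcal J_{\varepsilon+\delta}.$$

*Proof.* Assume isotropy and put $r=\min\{1,c_0/\sqrt k\}$. By (2.2), $r\mathcal J_\varepsilon$ lies in the unit ball. Apply Theorem 3.2, with accuracy $r\delta^2$, to the distributions giving mass at least $1-\varepsilon$ to $(-\infty,r]^k$. Two distributions at distance at most $r\delta^2$ can be coupled so that $|Z-Z'|\le r\delta$ with probability at least $1-\delta$. Hence $F^{r\delta^2}\subseteq r(1+\delta)\mathcal J_{\varepsilon+\delta}$. Divide by $r$. $\square$

The maximum of a linear function over $P$ lies between its maxima over $\mathcal J_\varepsilon$ and $(1+\delta)\mathcal J_{\varepsilon+\delta}$, understood as suprema. If side constraints are added, $P$ gives only a relaxation. Corollary 4.1 has no such limitation.

**5. Application to control systems design.** Consider the interval version of pole assignment [10], [13, section 5.3]. Suppose that the coefficients of a plant $n_p(s)/d_p(s)$ depend affinely on a symmetric log-concave vector in $\mathbf R^n$. Let $x$ collect the free coefficients of a controller $n_c(s)/d_c(s)$ of given order. Write the closed loop polynomial as

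$$n_c(s)n_p(s)+d_c(s)d_p(s)=\sum_{i=0}^{r}p_i(x,\xi)s^i.$$

Each $p_i$ is affine in $x$ for fixed $\xi$, and affine in $\xi$ for fixed $x$. The specification consists of the inequalities $p_i\ge l_i$ and $p_i\le h_i$, each imposed with its own probability constraint.

For $0<\varepsilon'<\varepsilon\le1/3$, Corollary 4.1 produces a linear program with at most $2C(\varepsilon,\varepsilon')(r+1)n$ inequalities. Each of its solutions violates each specification with probability at most $\varepsilon$. It is feasible whenever some controller of the given order achieves risk $\varepsilon'$ for every specification.

The polytope in (4.1) depends only on the uncertainty distribution and the two risk levels. It can therefore be computed once and reused for other target intervals and controller orders. Robust linear requirements over a polytopic uncertainty set can be appended by linear programming duality.

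**6. Conclusions and further research.** At fixed accuracy and fixed risk $\varepsilon\le1/3$, every log-concave floating body has a linear formulation of the same order of size as that of an ellipsoid. For symmetric data this yields a linear program for the PCLP, and it can be exponentially smaller than any linear program for the robust counterpart.

The result is not yet a practical numerical method. Lemma 2.1 uses compactness, the number of signatures grows very quickly as the accuracy improves, and the exponent of the construction time depends on the accuracy. The main question left open is whether floating bodies admit formulations of size polynomial in $n$, $1/\varepsilon$, and $1/\delta$ together. It would also be useful to construct the test directions deterministically in polynomial time, and to learn whether the reduction in formulation size has a counterpart for controller order.
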